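# Private Restarts and a Square-Root Law for Decodable Zero-Sum POMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning for Partially Observable Markov Games (POMGs) uses decodability to replace the history by a short summary. We ask how short that summary can be when observations are private. We study finite two-player zero-sum POMGs with horizon $H$ and total payoff in $[0,1]$, in which each player's own observation identifies the state with probability at least $\gamma$ and she knows when it does. Without information sharing or mixing, value iteration with *private restarts* finds an $\varepsilon$-equilibrium that remembers $L=O(\sqrt{H/\gamma}/\varepsilon+\log(4H/\varepsilon)/\gamma)$ steps. With $N$ states, actions and observations, planning costs $N^{O(L)}$ up to polynomial factors. So does learning against an arbitrary opponent, if the emission kernel is known.

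We then prove a dichotomy for states delivered by any fixed finite lossy protocol, with part of the state possibly public. If the protocol sometimes makes the state common knowledge, logarithmic $L$ suffices. Otherwise the optimal exponent is $\Theta(\min\{H,\sqrt{H/\kappa}/\varepsilon\})$, where $\kappa$ is the least variance of an incentive-compatible bet that all informed players expect to win. The lower bounds hold for large $H$, small $\varepsilon$ and polynomially large $N$. They are unconditional for memory and episodes, and assume Gap-ETH for time.

## 1 Introduction

The recent paper [1] proposes to solve POMGs by learning a compact representation of the history and running optimistic value iteration on it. Its treatment of decodable games rests on the remark that an equilibrium can be found among policies that read the last $L$ steps. Its algorithms, however, give every player the *joint* history, which turns the game into one with symmetric information.

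With private histories, the justification for forgetting disappears. A single agent who decodes the state may discard her past. A player in a game does not know whether her opponent decoded it too, and her past tells her what he may believe. There may be no step after the first at which a subgame begins. To our knowledge, the best guarantees were exponential in $H$ even when each player independently sees the exact state 99% of the time.

We show that value iteration can be recovered in this setting, and we determine its cost.

Table 1: The exponent $L$ for two-player zero-sum POMGs. Memory is $O(L\log N)$ bits. Planning time and episodes are $N^{O(L)}$ up to polynomial factors. The lower bound in the last row holds under the conditions of Theorem 12.

| Observations | Exponent $L$ | Reference |
|---|---|---|
| Arbitrary | $O(H)$ | [8; 9] |
| Each player decodes with probability $\ge\gamma$ | $O\big(\sqrt{H(1-\gamma)/\gamma}/\varepsilon+\log(4H/\varepsilon)/\gamma\big)$ | Theorem 7 |
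| Protocol $\Lambda$ with common knowledge | $O_\Lambda(\log(4H/\varepsilon))$ | Theorem 10 |
| Any other protocol, large $H$ | $\Theta\big(\min\{H,\sqrt{H/\kappa(\Lambda)}/\varepsilon\}\big)$ | Theorems 10, 12 |

Our contributions are as follows.

- **Value iteration with private restarts.** At a few random steps where she decodes the state, a player acts as if it had been announced publicly and erases her memory. The two players restart at different times, so they solve different auxiliary games. With one restart per $L$ steps, the values of these games differ by only $O(\sqrt H/L)$, for a fixed observation quality.
- **Optimal restart rules.** For each delivery protocol we obtain a restart rule from the dual of a quadratic program over bets. The program is feasible exactly when the protocol never makes the state common knowledge.
- **Matching lower bounds.** The primal solution of the same program builds hard games. One exponent therefore governs representation size, planning time and independent learning, up to constants that do not depend on the protocol.

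### 1.1 RELATED WORK

**Short memory under partial observability.** Decodability makes single-agent learning sample-efficient [2], and observability gives quasipolynomial planning [3]. The work [4] extends the latter to a probabilistic form of decodability, using a cutoff like ours. Our assumption is a per-player analogue of the revealing condition of [11]. For games, the closest positive result is [5], which obtains quasipolynomial algorithms under information sharing and proves PSPACE-hardness under joint observability alone. Finite windows have also been justified under forgetting and strategy-independent beliefs [6], and in potential games with decoupled dynamics [7]. We make none of these structural assumptions.

**Learning in POMGs.** Centralized self-play needs only polynomially many samples in weakly revealing games, although the known algorithm is computationally inefficient [10]. That paper also shows that learning against an adversary from one's own observations is hard in general. Our learner follows the scheme of [12] for fully observed games, with one bandit learner per block of steps.

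**Knowledge and information structures.** The gap between mutual and common knowledge is the subject of [13]. Our bets descend from no-trade theorems and their converses by duality [14; 15]. Our duality is a second-order relative of the garbling characterization of value distance in [16]. The divergence estimate follows the square-root law of covert communication [17]. We also borrow the link between fractional automorphisms and equitable partitions [18], the storage of a small verifier's secrets with competing provers [19], and information checking [20].

## 2 BACKGROUND

A zero-sum POMG has finite sets $\mathcal S,\mathcal A_1,\mathcal A_2,\mathcal O_1,\mathcal O_2$, each of size at most $N\ge2$, and a known initial state $s_1$. At step $h\in[H]$, a pair of observations is drawn from $\mathbb O(\cdot|s_h)$. The players act simultaneously, each using only her own observations and actions. Then $s_{h+1}\sim\mathcal P_h(\cdot|s_h,\boldsymbol a_h)$.

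Player 2 pays player 1 the amount $\sum_h r_h(s_h,\boldsymbol a_h)$, where $r_h\ge0$ and $\sum_h\max r_h\le1$. For per-step rewards in $[0,1]$, our $\varepsilon\in(0,1)$ thus corresponds to total error $\varepsilon H$. The value is $v^\star$. A policy is *$\varepsilon$-optimal* if it guarantees $v^\star$ to within $\varepsilon$ against all opposing policies. A pair is an *$\varepsilon$-NE* if no unilateral deviation gains more than $\varepsilon$.

**Definition 1** (Representation). *A policy has an $m$-bit representation if it keeps a memory with at most $2^m$ values, and draws its action and next memory from an arbitrary time-dependent kernel given its memory and current observation.*

This covers windows, recurrent encoders and quantized beliefs.

In *independent learning*, player 1 knows the spaces, $H$ and $\mathbb O$, but not $\mathcal P$ or $r$. She sees her own observations and is told the rewards after each episode. The opponent chooses his policy for each episode adaptively.

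**Definition 2** (Exponent). *A class of games is solvable to accuracy $\varepsilon$ with exponent $L$ if:*

1. *each game has an $\varepsilon$-NE whose policies have $O(L\log N)$-bit representations;*
2. *these policies, and $v^\star$ to within $\varepsilon$, are computable in time $N^{O(L)}$ times a polynomial in the input length;*
3. *for every $K\ge\mathrm{poly}(H/\varepsilon)N^{O(L)}$, an independent learner earns expected average payoff at least $v^\star-\varepsilon$ over $K$ episodes.*

**Definition 3** (Intermittent decodability). *A POMG is $\gamma$-intermittently decodable if there are maps $\psi_i:\mathcal O_i\to\mathcal S\cup\{\perp\}$ such that, in every state $s$, $\psi_i(o_i)\in\{s,\perp\}$ almost surely and $\psi_i(o_i)=s$ with probability at least $\gamma$.*

The two observations may be arbitrarily correlated. Our sharp results concern the following subclass.

**Definition 4** (Delivery protocol). *A protocol $\Lambda$ consists of a rational distribution $P$ on a finite set of type pairs $\Theta_1\times\Theta_2$, with positive marginals $P_i$, and nonempty sets $I_i\subseteq\Theta_i$ of informed types. In a $\Lambda$-game, a fresh pair $t=(t_1,t_2)\sim P$ is drawn at each step. Player $i$ observes $t_i$, a public label $\ell(s)$ specified by the game, and also $s$ itself if $t_i\in I_i$.*

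Types can record lost packets, retransmissions and acknowledgments. Join $t_1$ and $t_2$ by an edge when $P(t_1,t_2)>0$. The protocol *has common knowledge* if some connected component contains only informed types.

## 3 VALUE ITERATION WITH PRIVATE RESTARTS

### 3.1 Restart Rules

Let $G_i^p$ be a randomized map from $\mathcal O_i$ to $\mathcal O_i\cup\{\star\}$. It may output $\star$, meaning "restart", only on observations that determine the state. Draw a pair from $\mathbb O(\cdot|s)$ and apply $G_i^p$ to coordinate $i$ alone. If the output is $\star$, replace the whole pair by $\star$. Call the resulting law $\mathbb O_i^p(\cdot|s)$.

**Definition 5** (Restart rule). *Maps $G_1^p,G_2^p$, for $p\in[0,\bar p]$, form a $(\kappa,\bar p)$-restart rule if for all $s$ and $p$,*
$$\mathbb O_1^p(\star|s)=\mathbb O_2^p(\star|s)=p,\qquad \mathrm{KL}\big(\mathbb O_1^p(\cdot|s)\,\|\,\mathbb O_2^p(\cdot|s)\big)\le 8p^2/\kappa .$$
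*We allow $\kappa=\infty$.*

The restart probability depends on the *age* $j$, the number of steps since the last restart. Set
$$B=\max\{1,\lceil 8\sqrt{H/\kappa}/\varepsilon\rceil\},\qquad L=2B+\lceil\ln(4H/\varepsilon)/\bar p\rceil,$$
$$p_j=0\ \ (j<B),\qquad 1/p_j=\max\{1/\bar p,\ B-j/2\}\ \ (B\le j<L).\tag{1}$$

### 3.2 Value Iteration over Blocks

The auxiliary game $\Gamma_i$ has the original transitions and rewards. It starts with a public announcement of $s_1$. At age $j<L$, counted from the last announcement, observations are drawn from $\mathbb O_i^{p_j}(\cdot|s_h)$. The outcome $\star$ announces $s_h$ to both players. At age $L$ the game is *cut off* and pays nothing more.

The *block game* $\Gamma_i(h,s;V)$ starts just after an announcement of $s$ at step $h$. It ends at the next announcement $(h',s')$ and pays the rewards collected plus $V(h',s')$. If the cutoff or the horizon comes first, it pays only the rewards.

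**Algorithm 1** Value iteration with private restarts, for player $i$

1. For $h=H,\dots,1$ and all $s$, solve $\Gamma_i(h,s;V_i)$. Store its value $V_i(h,s)$ and an optimal strategy $\pi_{h,s}$ of player $i$.
2. In the original game, begin with $\pi_{1,s_1}$.
3. At age $1\le j<L$, apply $G_i^{p_j}$ to the new observation. On $\star$, erase the memory and begin $\pi_{h,s_h}$. Otherwise feed the output to the current strategy.
4. If the age reaches $L$, play a fixed action from then on.

**Theorem 6.** *Games with a given $(\kappa,\bar p)$-restart rule are solvable to accuracy $\varepsilon$ with exponent $\min\{H,L\}$, where $L=O(\sqrt{H/\kappa}/\varepsilon+\log(4H/\varepsilon)/\bar p)$.*

The proof, including the optimistic learning version of Algorithm 1, is in Appendix A.

## 4 INSTANTIATIONS OF THE RESTART RULE

The proofs for this section are in Appendix B.

### 4.1 Intermittently Decodable Games

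**Theorem 7.** *The $\gamma$-intermittently decodable zero-sum POMGs are solvable to accuracy $\varepsilon$ with exponent*
$$O\Big(\frac1\varepsilon\sqrt{\frac{(1-\gamma)H}{\gamma}}+\frac1\gamma\log\frac{4H}\varepsilon\Big).$$

### 4.2 Delivery Protocols

We first remove redundant types. Partition each $\Theta_i$ into classes that are wholly informed or wholly uninformed. The partitions are *equitable* if each type's belief about the opponent's class depends only on its own class. Iterated refinement gives the coarsest equitable partitions. Merging their classes gives a *reduced* protocol, in which only the partition into singletons is equitable. Merging maps components onto components, so it does not affect common knowledge.

A type $t_i$ can *imitate* $t_i'\ne t_i$ unless $t_i$ is uninformed and $t_i'$ is informed.

**Definition 8** (Bet). *A bet is a payment $u:\Theta_1\times\Theta_2\to\mathbb R$ from player 2 to player 1 such that:*

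- *$\mathbb E[u|t_1]\ge1$ for all $t_1\in I_1$, and $\mathbb E[u|t_2]\le-1$ for all $t_2\in I_2$;*
- *$\mathbb E[u(t_1',t_2)|t_1]\le\mathbb E[u|t_1]$ whenever $t_1$ can imitate $t_1'$;*
- *$\mathbb E[u(t_1,t_2')|t_2]\ge\mathbb E[u|t_2]$ whenever $t_2$ can imitate $t_2'$.*

*Let $\kappa(\Lambda)$ be the least value of $\mathrm{Var}_P(u)$ over bets for the reduced protocol, and $\infty$ if there is none.*

**Lemma 9.** *If $\Lambda$ has common knowledge, then $\kappa(\Lambda)=\infty$. Otherwise $0<\kappa(\Lambda)<\infty$, and the reduced protocol has a rational bet of variance at most $2\kappa(\Lambda)$ that satisfies every inequality strictly.*

Write
$$L^\star=\min\{H,\ \sqrt{H/\kappa(\Lambda)}/\varepsilon\}.$$

**Theorem 10.** *If $\Lambda$ has common knowledge, $\Lambda$-games are solvable to accuracy $\varepsilon$ with exponent $O_\Lambda(\log(4H/\varepsilon))$. Otherwise, for $H\ge H_0(\Lambda)$, they are solvable with exponent $O(L^\star)$, with an absolute constant.*

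**Remark 11** (Independent losses). Let $t_1,t_2\in\{0,1\}$ be independent, each equal to 1 (informed) with probability $\gamma<1$. Then $u=(t_1-t_2)/(1-\gamma)$ is a bet of variance $2\gamma/(1-\gamma)$. Every bet has $\mathbb E[u\cdot(t_1-t_2)]\ge2\gamma$, so Cauchy–Schwarz shows that $\kappa=2\gamma/(1-\gamma)$.

## 5 MATCHING LOWER BOUNDS

Gap-ETH [21] asserts that there are $c,\delta>0$ with the following property. For 3-CNF formulas with $n$ variables and $O(n)$ clauses, no $2^{cn}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses.

**Theorem 12.** *Let $\Lambda$ have no common knowledge, and let $\varepsilon\le10^{-3}$. In parts 1 and 2, let $H\ge H_0(\Lambda)$ and $N\ge H^{30}$.*

1. *In some $\Lambda$-game, every $\varepsilon$-optimal policy of player 1 needs $\Omega(L^\star\log N)$ bits.*
2. *Every independent learner needs $N^{\Omega(L^\star)}$ episodes to reach expected average payoff $v^\star-\varepsilon$ in all $\Lambda$-games, even against one fixed, known opponent.*
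3. *Under Gap-ETH, for each fixed $\varepsilon$, no algorithm approximates the values of all $\Lambda$-games within $\varepsilon$ in time $N^{c'L^\star}$ times a polynomial in the input length.*

*The constants in parts 1 and 2 are absolute. The constant $c'>0$ depends only on those of Gap-ETH.*

The proof is in Appendix C. The hard game runs a POMDP whose state is encrypted with a key held by player 2. An uninformed player who tampers with the key risks a fine, and an informed one risks forfeiting the bet. The bets add noise of order $\sqrt{\kappa H}$ to the score. Thus about $\varepsilon\sqrt{\kappa H}$ runs of the POMDP move the normalized payoff by $\varepsilon$, and each run can last about $\sqrt{H/\kappa}/\varepsilon$ steps.

**Remark 13** (Comparison with [1]). Take binary types with $P(1,1)=1-2\eta$ and $P(1,0)=P(0,1)=\eta\in(0,1/2)$. The joint observation always determines the state, so these games are 1-decodable in the sense of [1]. The protocol has no common knowledge, so private window policies need length $\Omega_\eta(\sqrt H)$. The restriction to $L$-step policies in [1] therefore does not carry over to private histories.

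## 6 CONCLUSION

In two-player zero-sum POMGs, occasional private knowledge of the state is enough for value iteration. For delivery protocols at fixed small accuracy, the worst-case memory is at most logarithmic in $H$ or of order $\sqrt H$, and common knowledge decides which. Our results do not cover general-sum games, decoders that can err without warning, or unknown decoders.

## A PROOF OF SEC. 3

Write $v_i=V_i(1,s_1)$.

### A.1 The Two Auxiliary Games

**Lemma 14.** *The value of $\Gamma_i$ is $v_i$. In the original game, Algorithm 1 guarantees at least $v_1$ for player 1, and holds the payoff to at most $v_2+\varepsilon/4$ for player 2.*

*Proof.* Let either player of $\Gamma_i$ concatenate her optimal block strategies, using fresh coins in each block. Condition on the entire past at an announcement. The opponent's behavior in the coming block is then a strategy of the block game. By backward induction, she guarantees $V_i(h,s)$ from each announcement. This holds for both players, so $v_i$ is the value.

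Now let player $i$ run Algorithm 1 in the original game against any policy $\nu$. The opponent can emulate $\nu$ in $\Gamma_i$ as follows. Without an announcement, he passes his observation to $\nu$. At an announcement of $s$, he samples an observation from its conditional law given the state $s$ and the event that $G_i^{p_j}$ output $\star$. At step 1 he samples from his marginal of $\mathbb O(\cdot|s_1)$. States and actions then have the same law in both games until the cutoff.

Rewards after the cutoff total between 0 and 1. At each age from $2B$ to $L-1$, a restart has probability $\bar p$ whatever the past. Hence a cutoff has probability at most $H(1-\bar p)^{L-2B}\le\varepsilon/4$. ∎

**Lemma 15.** $|v_1-v_2|\le\varepsilon/2$.

*Proof.* The games $\Gamma_1,\Gamma_2$ have the same strategy sets and payoff function. Fix a strategy pair. By the chain rule, the KL divergence between the two trajectory laws is at most $(8/\kappa)\,\mathbb E\sum_hp_{j_h}^2$, where $j_h$ is the age at step $h$.

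Let $c_L=0$ and $c_j=p_j^2+(1-p_j)c_{j+1}$. Then $c_j$ bounds the expected remaining contribution to this sum of a block that reaches age $j$. We claim that $c_j\le2p_j$ for $B\le j<L$. This is clear for $j=L-1$. For smaller $j$, equation 1 gives $p_{j+1}\le p_j/(1-p_j/2)$. Since $1-p\le(1-p/2)^2$, induction yields
$$c_j\le p_j^2+2p_j(1-p_j/2)=2p_j .$$
So $c_B\le4/B$. At most $H/B$ blocks reach age $B$, and the divergence is therefore at most $32H/(\kappa B^2)$. By Pinsker's inequality, the two expected payoffs differ by at most $4\sqrt{H/\kappa}/B\le\varepsilon/2$. This holds for every strategy pair, hence for the values. ∎

Together the lemmas give
$$v_1\le v^\star\le v_2+\varepsilon/4\le v_1+3\varepsilon/4.\tag{2}$$
In the size bounds below, $L$ stands for $\min\{H,L\}$, which bounds the length of a block.

### A.2 Representation and Planning

A player stores the state at her last restart, and her actions and processed observations since then. This takes $O(L\log N)$ bits.

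A zero-sum game tree with perfect recall and rational data has optimal behavior strategies computable in time polynomial in its description [8]. Each of the at most $2HN$ block games has $N^{O(L)}$ nodes. To control bit lengths, round each stored value to a multiple of $\varepsilon/(8H)$, downward for player 1 and upward for player 2. This weakens each guarantee by at most $\varepsilon/8$. By equation 2, the two guarantees enclose $v^\star$ and differ by at most $\varepsilon$. This proves parts 1 and 2 of Definition 2.

### A.3 Independent Learning

**A learner for one block.** Suppose a block is played $n$ times in adaptively chosen environments, with returns $Y\in[0,2]$. Fix $\zeta,\delta\in(0,1)$. In each round, with probability $\zeta/8$, play uniformly random actions. Otherwise sample a deterministic block strategy by exponential weights.

After an exploring round with $k$ actions, assign the estimate $(8/\zeta)|\mathcal A_1|^kY$ to every strategy that would have taken those actions. All other estimates are zero. The estimates are conditionally unbiased and at most $16N^L/\zeta$. There are $\exp(N^{O(L)})$ strategies, and exploration costs at most $\zeta/4$ per round.

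The standard regret bound for exponential weights, Azuma's inequality and a union bound now give the following. For $n=N^{O(L)}\zeta^{-4}\log(2/\delta)$, with probability at least $1-\delta$, the average return is at least that of any fixed block strategy minus $\zeta$. Here the fixed strategy is credited with its conditional expected returns. The weights factor along the decision tree, so sampling takes $N^{O(L)}$ operations. Sharper rates appear in [9].

**Optimistic value iteration.** Run Algorithm 1 with $\pi_{h,s}$ replaced by one such learner for each $(h,s)$. Initialize $\overline V\equiv1$. The return $Y$ of a block is its reward, plus $\overline V(h',s')$ if it ends with a restart at $(h',s')$. After each *epoch* of $n$ visits to $(h,s)$, with average return $\overline Y$, reset that learner and put
$$\overline V(h,s)\leftarrow\min\{\overline V(h,s),\ \overline Y+\zeta\}.$$
All updates occur between episodes. Take $\zeta=\varepsilon/(12H)$ and $\delta=\varepsilon/(12HK)$. With probability at least $1-\varepsilon/12$, every completed epoch satisfies its guarantee.

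On that event, $\overline V\ge V_1$ throughout. Indeed, while this holds, the strategy $\pi_{h,s}$ has conditional expected return at least $V_1(h,s)$ at each visit, as in Lemma 14. So $\overline Y+\zeta\ge V_1(h,s)$.

In each episode, telescoping gives
$$v_1-\text{payoff}\le\overline V(1,s_1)-\text{payoff}\le\sum_{\text{blocks}}\big(\overline V(h,s)-Y\big).$$
Sum over episodes. A completed epoch contributes at most $n\zeta$ plus $n$ times the decrease of $\overline V(h,s)$. Each entry decreases by at most 1 in total, and its unfinished epoch contributes at most $n$. The sum is thus at most $\zeta HK+2nHN$.

This is at most $\varepsilon K/6$ once $K\ge24nHN/\varepsilon$. The expected average payoff is then at least $v_1-\varepsilon/4\ge v^\star-\varepsilon$. Since $n$ is logarithmic in $K$, part 3 of Definition 2 follows, and Theorem 6 is proved. ∎

## B PROOF OF SEC. 4

### B.1 Proof of Theorem 7

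Let $\gamma_i(s)\ge\gamma$ be player $i$'s decoding probability in state $s$. Put $f_i(o_i)=1/\gamma_i(\psi_i(o_i))$ if $\psi_i(o_i)\ne\perp$, and $f_i(o_i)=0$ otherwise. In every state, $f_i$ has mean 1 and variance at most $(1-\gamma)/\gamma$.

For $p\le\gamma/2$, output $\star$ with probability $pf_i(o_i)$ and otherwise keep $o_i$. Then $\mathbb O_i^p(\boldsymbol o|s)=\mathbb O(\boldsymbol o|s)(1-pf_i(o_i))$, and
$$\mathrm{KL}\le\chi^2\le2p^2\,\mathbb E(f_1-f_2)^2\le8p^2(1-\gamma)/\gamma .$$
Apply Theorem 6 with $\kappa=\gamma/(1-\gamma)$ and $\bar p=\gamma/2$. ∎

### B.2 Proof of Lemma 9

Assume that $\Lambda$ is reduced. If a component is wholly informed, the mean of a bet on it would be both at least $1$ and at most $-1$. So no bet exists. Assume from now on that there is no such component.

Consider nonnegative weights $\lambda_i(t_i)$, supported on informed types, and $q_i(t_i,t_i')$, supported on allowed imitations. For $w:\Theta_1\times\Theta_2\to\mathbb R$ put
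$$\mathcal D_1(w)=\mathbb E_P\Big[\lambda_1(t_1)w(t)+\sum_{t_1'}q_1(t_1,t_1')\big(w(t)-w(t_1',t_2)\big)\Big],$$
and define $\mathcal D_2$ symmetrically. For small $x>0$, let $Q_i$ be the substochastic matrix of the following chain. It moves from $t_i$ to $t_i'$ with probability $xq_i(t_i,t_i')$, is killed with probability $x\lambda_i(t_i)$, and otherwise stays. Take $x$ small enough that it stays with probability at least $1/2$. Viewing $P$ as a matrix,
$$\langle Q_1^\top P,w\rangle=\mathbb E_Pw-x\mathcal D_1(w),\qquad\langle PQ_2,w\rangle=\mathbb E_Pw-x\mathcal D_2(w).\tag{3}$$

We claim that some $w$ strictly satisfies all inequalities of Definition 8, with $\pm1$ replaced by $0$. Otherwise Gordan's theorem gives weights, not all zero, with $\mathcal D_1=\mathcal D_2$. Then $Q_1^\top P=PQ_2$, and hence
$$(Q_1^n)^\top P=PQ_2^n\quad\text{for all }n.\tag{4}$$

*The weights $\lambda_i$ vanish.* Let $Z_i$ be the set of types from which chain $i$ can never be killed. It is closed under $Q_i$ and contains all uninformed types. Sum equation 4 over $Z_1\times\Theta_2$. The left side is at least $P_1(Z_1)$. The right side is $\mathbb E_P[\mathbf 1\{t_1\in Z_1\}\,Q_2^n(t_2,\Theta_2)]$. So every neighbor of $Z_1$ lies in $Z_2$, and symmetrically. The remaining types form wholly informed components, so there are none. Thus $\lambda_1=\lambda_2=0$.

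*The weights $q_i$ vanish.* Now each $Q_i$ is stochastic. Taking marginals in equation 4 shows that it preserves $P_i$, so all types are recurrent. The uninformed set is closed, so each recurrent class $[t_i]$ is wholly informed or wholly uninformed. Moreover $Q_i^n(t_i,\cdot)\to P_i(\cdot\,|\,[t_i])$. Pass to the limit in equation 4 and sum over a class $[t_2]$. This gives
$$P([t_2]\mid t_1)=P([t_2]\mid[t_1]),$$
and symmetrically. The recurrent classes are therefore equitable, hence singletons. Thus $q_1=q_2=0$, a contradiction, and the claim holds.

A multiple of $w$ is a bet. The variance is a nonnegative convex quadratic on the polyhedron of bets, so it attains its minimum at some $u^\star$. The minimum is positive because an almost surely constant function is not a bet. Finally, adding a small multiple of $w$ to $u^\star$ makes all inequalities strict, and a nearby rational point is the required bet. ∎

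### B.3 Proof of Theorem 10

Suppose $\Lambda$ has common knowledge. Use the rule of B.1, with $f_i$ the indicator of a wholly informed component divided by its probability. Then $f_1=f_2$ almost surely, so Theorem 6 applies with $\kappa=\infty$.

Otherwise, suppose first that $\Lambda$ is reduced, and write $\kappa=\kappa(\Lambda)$. The KKT conditions at $u^\star$ give weights such that
$$\mathrm{Cov}_P(u^\star,w)=\mathcal D_1(w)-\mathcal D_2(w)\quad\text{for all }w.\tag{5}$$
Taking $w\equiv1$ gives $\mathbb E\lambda_1=\mathbb E\lambda_2$. Taking $w=u^\star$ and using complementary slackness gives $\kappa=\mathbb E\lambda_1+\mathbb E\lambda_2$.

Let player $i$ apply $Q_i$ to her type with $x=2p/\kappa$, and output $\star$ if it is killed. She can produce the observation belonging to the new type, because an uninformed type never becomes informed. The probability of $\star$ is $x\kappa/2=p$. By equations 3 and 5,
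$$(PQ_2-Q_1^\top P)(t)=x\,P(t)\big(u^\star(t)-\mathbb E_Pu^\star\big).$$
For $p\le\bar p(\Lambda)$ we have $PQ_2\ge P/2$. Hence $\mathrm{KL}\le\chi^2\le2x^2\kappa=8p^2/\kappa$.

If $\Lambda$ is not reduced, player $i$ applies this rule to her class and then draws a type from $P_i$ conditioned on the new class. By equitability, the opponent's type given both classes also follows his marginal conditioned on his class. Both observation laws are thus images of the class-level laws under one kernel, and the bound persists.

Apply Theorem 6. For $H\ge H_0(\Lambda)$, the logarithmic term is at most $\sqrt{H/\kappa}/\varepsilon$ for every $\varepsilon\in(0,1)$. ∎

## C PROOF OF SEC. 5

Write $\kappa=\kappa(\Lambda)$. We may assume $\varepsilon\ge(\kappa H)^{-1/2}$, since $L^\star=H$ at that accuracy. Let $u$ be the strict bet of Lemma 9, with mean $\bar u$. If $\Lambda$ is not reduced, "type" below means class. Equitability leaves all conditional expectations unchanged.

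Let $\theta\in(0,1]$ be a lower bound on the slack in the imitation inequalities. Set
$$F=16\|u\|_\infty+4,\qquad C=\lceil32\sqrt{\kappa H}\rceil,\qquad R=\lceil48\varepsilon C\rceil,\qquad T=\lfloor(H-2)/R\rfloor .$$
For $H\ge H_0(\Lambda)$ we have $R\le C/8$ and $T\ge L^\star/2000$.

### C.1 Construction

Let $\mathbb F$ be a field of size $2^k\ge H^2$. A *task* is a $T$-step POMDP with hidden state $z$, signal $y$ and action $b$, all in $\mathbb F$. Its last state and action determine a win or a loss. Our game has one setup step, then $R$ consecutive runs of the task, and a single reward at step $H$.

At each step, each player submits a new *record* as two shares $w_i^0,w_i^1$ that sum to it. Player 1's record is a pair $(\alpha,\beta)\in\mathbb F^2$. Player 2's record is a polynomial $g(X)=g_0+g_1X+g_2X^2$ over $\mathbb F$.

The public label of the next state contains the task signal $y$ and a score $W$, initially 0. The rest of that state is
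$$c=z+g_2,\qquad e=g(\alpha)+\beta,\qquad \sigma_1,\ \sigma_2,\ \xi,\qquad w_1^{\sigma_1},\ w_2^{\sigma_2},$$
where $\sigma_1,\sigma_2,\xi$ are fresh uniform bits.

In this state, player $i$'s action consists of a type report $\hat t_i$, a guess of $\xi$, a claimed copy $(\tilde w_i^0,\tilde w_i^1)$ of her previous shares, and her new shares. Player 1 also chooses the task action $b$. Let $(\tilde\alpha,\tilde\beta)$ and $\tilde g$ be the sums of the copies. The transition is as follows.

1. Player $i$ is *caught* if $\tilde w_i^{\sigma_i}\ne w_i^{\sigma_i}$, or if she reports an informed type and guesses $\xi$ wrongly.
2. The copies *match* if $\tilde g(\tilde\alpha)+\tilde\beta=e$.
3. The score increases by
$$X_h=4u(\hat t_1,\hat t_2)\mathbf 1\{\text{match}\}-4\bar u-F\,\mathbf 1\{1\text{ caught}\}+F\,\mathbf 1\{2\text{ caught}\}.$$
4. The task advances from the state $c-\tilde g_2$ under $b$. When a run ends, the score falls by 1 if it was lost, and the next run starts afresh.
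5. The new task state is stored using the new shares. If $|W|\ge C$, play *halts* and $W$ is frozen.

The reward at step $H$ is $\frac12+W/(4C)$. Score increments are bounded in absolute value by some $J=J(\Lambda)$, so the reward lies in $[0,1]$ for large $H$. The score takes $O_\Lambda(\sqrt H)$ values, so all spaces have size at most $|\mathbb F|^{13}$.

A player is *honest* if she reports her true type, gives the true $\xi$ when informed, copies her shares correctly, and draws new shares uniformly and independently of everything else.

### C.2 Incentives and Secrecy

Fix a player $i$. Let $\mathcal F_h$ be generated by her history before step $h$ and the public label at step $h$. Let $d_h$ indicate that she misreports, alters a share, or is caught. Let $f_h$ indicate a *forgery*, meaning that her copied record differs from the true one. These indicators and $X_h$ are zero at steps where no run is in progress.

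**Lemma 16.** *If player 2 is honest and $i=1$, then $\mathbb E[X_h|\mathcal F_h]\le-\mathbb E[f_h+\theta d_h|\mathcal F_h]$. If player 1 is honest and $i=2$, the same holds for $-X_h$.*

*Proof.* We first show that a forgery matches with probability at most $1/2$, even if the forger sees the state. The one stored share of the honest player is independent of that player's record.

- Suppose player 1 forges. Given $z$, $g_2$ and $g(\alpha)$, the value $g(\tilde\alpha)$ is uniform for $\tilde\alpha\ne\alpha$. Changing only $\beta$ never matches.
- Suppose player 2 forges. Since $\beta$ masks $e$, the point $\alpha$ is uniform given his view. The polynomial $\tilde g-g$ has at most two roots, and $|\mathbb F|\ge4$.

In both cases, matching is conditionally independent of the honest player's type.

Take $i=1$, condition on her observation and action, and put $U=\mathbb E[u|t_1]$. If $d_h=0$, the mean of $X_h+4\bar u$ is $4U$. There are four other cases.

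- She is informed and forges. The mean is at most $2U\le4U-2$, by the imitation inequalities and $U\ge1$.
- She is informed and deviates without forging. The copies match, and she misreports or is caught. The mean is at most $4U-\theta$.
- She is uninformed, and alters a share or reports an informed type. She is caught with probability at least $1/2$. The mean is at most $4\|u\|_\infty-F/2\le4U-2$.
- She is uninformed and only reports another uninformed type. The mean is at most $4U-\theta$.

Averaging over the fresh type gives the claim, since $\mathbb EU=\bar u$. The case $i=2$ is the same with signs reversed. ∎

**Lemma 17.** *If player 2 is honest, the task evolves correctly. Moreover, player 1's view can be generated online from the task signals, the results of finished runs, her own actions and independent coins.*

*Proof.* Decryption is correct because $\tilde g=g$. At each step, $c$, $e$ and $w_2^{\sigma_2}$ are jointly uniform given $z$ and the past. Given these and player 1's action, the copies match with probability $1/|\mathbb F|$ if $\tilde\alpha\ne\alpha$. Otherwise they match exactly when $\tilde\beta=\beta$. The types and the three bits are fresh, and player 2 is never caught. None of these laws involves $z$. ∎

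**Lemma 18.** *Let $H\ge H_0(\Lambda)$.*

*(a) If some policy wins the task surely, then $v^\star\ge1/2$.*

*(b) Suppose that, against honest player 2, player 1 wins at most $R/2$ runs in expectation. Then her expected payoff is at most $1/2-3\varepsilon$. This remains true if the task and her policy are drawn jointly at random.*

*Proof.* (a) Let player 1 be honest and follow the winning policy. A run is lost only if player 2 forges during it. By Lemma 16, $\mathbb E\sum_hX_h$ is at least the expected number of forgeries. So the final score has nonnegative mean.

(b) Include any initial draw in $\mathcal F_1$. Let $l_h$ indicate that a run is lost at step $h$, so the score increment is $\Delta_h=X_h-l_h$. Let $-D$ be the mean final score. By Lemma 16, the Doob decomposition $W=M-A$ has $A$ nondecreasing with final mean $D$, and
$$\mathbb E\sum_h(\theta d_h+l_h)\le D .\tag{6}$$
Also $\Delta_h^2\le16(u(t)-\bar u)^2+J^2(d_h+l_h)$, where $t$ is the type pair at step $h$. So the final value of the martingale $M$ has second moment at most $32\kappa H+J^2D/\theta$.

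Suppose $D<R/4$, so that $D\le C/32$. Halting requires $\max|M|\ge C/2$ or $A\ge C/2$. By the inequalities of Doob and Markov,
$$\Pr(\text{halt})\le\frac{4(32\kappa H+J^2D/\theta)}{C^2}+\frac{2D}C\le\frac18+\frac{J^2}{8\theta C}+\frac1{16}\le\frac14$$
once $C\ge2J^2/\theta$. In expectation, at least $3R/4$ runs are then completed, and at least $R/4$ are lost. Equation 6 gives $D\ge R/4$, a contradiction. Hence $D\ge R/4\ge12\varepsilon C$, which proves (b). ∎

### C.3 Proof of Theorem 12

For parts 1 and 2, let $|\mathbb F|$ be the largest power of two not exceeding $N^{1/13}$, and put $n=\lfloor|\mathbb F|^{1/2}\rfloor$. Then $n\ge H$ and $\log n=\Omega(\log N)$.

**Representation size.** The task draws a hidden uniform index $j\in[T-1]$. It shows independent uniform symbols $y_1,\dots,y_{T-1}\in[n]$, and keeps only $j$ and $y_j$ in its state. Its last signal is $j$, and it is won if the last action equals $y_j$. Perfect recall wins surely, so $v^\star\ge1/2$.

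By Lemma 18(b), an $\varepsilon$-optimal policy with $m$ bits wins some fixed run with probability above $1/2$ against honest player 2. Let $Z$ be its memory and observation at the last step of that run, with the signal $j$ deleted. If play has halted, let $Z$ be a dummy symbol and draw the task's variables anyway.

By Lemma 17, $(Z,y_1,\dots,y_{T-1})$ is independent of $j$. Fano's inequality bounds the average over $k$ of the conditional entropy of $y_k$ given $Z$ by $1+\frac12\log_2n$. Since the symbols are independent,
$$m+\log_2N+1\ \ge\ I(Z;y_1,\dots,y_{T-1})\ \ge\ (T-1)\big(\tfrac12\log_2n-1\big).$$
For $H\ge H_0(\Lambda)$, the length $T$ is large, so $m=\Omega(L^\star\log N)$.

**Episodes.** The task has constant signals and a password in $[n]^T$. Its state records whether all actions so far agree with the password, and it is won if all $T$ do. Again $v^\star\ge1/2$.

Draw the password uniformly and let player 2 be honest. The reward is a function of the public score. By Lemma 17, $K$ episodes therefore amount to at most $KR$ guesses with only win-or-lose feedback. If $K\le n^T/(2R)$, the probability of any win is at most $1/2$. Lemma 18(b) then applies to every episode. So for some password the expected average payoff is at most $v^\star-3\varepsilon$. Finally, $R\le n$ gives $n^T/(2R)=N^{\Omega(L^\star)}$.

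**Time.** Take a Gap-ETH formula with $n$ variables, and a constant $k$ with $(1-\delta)^k\le1/2$. The task secretly draws $k$ independent uniform clauses and has constant signals. Each action assigns the next $\lfloor\log_2n\rfloor$ variables. The state records the $k$ clauses and which of them are satisfied. The task is won if all are.

Choose $H=\lceil\kappa(2000\varepsilon n/\lfloor\log_2n\rfloor)^2\rceil$, so that $T$ steps suffice to assign every variable. The game is built in polynomial time, with $N=n^{O(k)}$. If the formula is satisfiable, then $v^\star\ge1/2$. In the other case, Lemma 17 shows that each run is won with probability at most $1/2$ against honest player 2, so $v^\star\le1/2-3\varepsilon$.

An $\varepsilon$-approximation of $v^\star$ separates the two cases. Since $L^\star\log N=O(kn)$, running time $N^{c'L^\star}\mathrm{poly}(n)$ contradicts Gap-ETH when $c'$ is small enough. ∎
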